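# Bearing-Only Leader-Follower Formation of Single-Integrators without Rigidity: Disturbance Rejection by Random Probing and a Sharp Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the directed sensing graphs on which single-integrator followers can acquire a formation under unknown bounded disturbances, using only bearing measurements and no communication. The followers have aligned axes and a common clock, know the desired displacements to their neighbors, and may randomize. The disturbances are independent of these random choices. If noise-free bearings can be sampled at a growing rate, exact convergence is possible if and only if every follower has a directed path to a leader. One leader suffices, and bearing rigidity is not needed. The proposed law does not use the disturbance bound. Almost surely, it converges from every collision-free initial configuration, with bounded inputs and no collision between the point agents.

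For a fixed sampling period $h$ and an input limit exceeding the disturbance bound, the optimal worst-case mean error is of exact order $h^{1/3}$ on every such graph whenever the target admits a bearing-preserving flex. Deterministic laws then have an error bounded away from zero. At the remaining generic targets the order is $h$, provided that sensing is reciprocal or the input limit is large enough.

## I. Introduction

Bearing-only formation control is built on bearing rigidity [2], [3]. A camera gives the direction to a neighbor but not its distance, so the sensing graph is required to be dense enough for the directions to determine the shape, and two leaders are used to fix the scale [4]. Under these conditions, Nguyen, Vu, Pham and Trinh [1] showed that adaptive variable-structure laws reject bounded, uniformly continuous disturbances of unknown size, as well as an unknown leaders' velocity. Their bearing-only result concerns undirected graphs, and either assumes that no collision occurs or is local. The chattering remedies discussed there give up exact convergence.

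Later works keep the rigidity assumption. The authors of [5] treated leaderless rigid formations. The authors of [6] obtained global practical tracking for planar double integrators on a class of rigid undirected graphs, using bearing rates and a no-collision assumption. Directed graphs were studied for acyclic structures in [7], and with displacement measurements in [8]. Rigidity was relaxed in [9], [10], where the desired bearings must keep changing so as to be persistently exciting. That approach does not apply to a formation with constant bearings.

This paper asks which of these structural conditions are needed to reject disturbances, and what is lost without them. It is shown that rigidity decides the attainable accuracy, but not solvability. There are two main results.

First, the disturbance rejection problem is solvable if and only if every follower has a directed path to a leader (Theorem 1). This is also the condition needed when displacements are measured. The graph may be a chain or contain directed cycles, and the target may be stationary or collinear. Each follower adds a small random velocity to its input and estimates distances by correlating it with the bearing increments. The probing amplitude tends to zero. For uniformly continuous disturbances, the input converges to the one that cancels the disturbance, so chattering dies out while convergence remains exact.

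Second, the optimal error at a fixed sampling period $h$ is of order $h^{1/3}$ for flexible targets (Theorems 2 and 3). The lower bound holds for every admissible law, with arbitrary memory and randomization. For hereditarily localizable targets the order is $h$, if sensing is reciprocal or the input limit is large (Theorem 4).

The followers are given the desired displacements to their neighbors, whereas [1] gives them only desired bearings. Some such design data is unavoidable when bearings do not determine the target. The disturbances are functions of time, as in [1], but need only be measurable. Exact convergence uses an unbounded sampling rate, just as an ideal sliding mode uses an unbounded switching rate.

Several ingredients have a history. Observer motion is the classical way to recover range from bearings [11], and it was used to estimate the scale of rigid formations in [12]. Dithering was applied to distance-only formation control in [13]. Estimation under arbitrary bounded noise by random test signals is studied in [14]. The exponent $1/3$ and the two-hypothesis method are familiar from nonparametric estimation of Lipschitz functions [15]. Theorem 4 uses signaling by motion, as in [16].

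Section II formulates the problems. Sections III and IV treat exact convergence and fixed-rate accuracy, respectively. Section V discusses formation tracking, and Section VI concludes the paper.

*Notations.* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Let $\mathbf g(\mathbf z)=\mathbf z/\|\mathbf z\|$, $\mathbf g(\mathbf 0)=\mathbf 0$, and $\mathbf P_{\mathbf g}=\mathbf I_d-\mathbf g\mathbf g^\top$. The map $\mathrm{sat}_\gamma$ clips each coordinate to $[-\gamma,\gamma]$. Unnumbered constants $c,C>0$ may change from line to line and never depend on $h$.

## II. Problem Statement

### A. Sensing graphs and bearing rigidity

Consider $n$ point agents in $\mathbb R^d$, $d\ge2$. Agents $1,\dots,l$ are leaders, where $1\le l<n$, and the others are followers. In the directed graph $\mathcal G=(\mathcal V,\mathcal E)$, an edge $(i,j)$ means that follower $i$ measures $\mathbf g_{ij}=\mathbf g(\mathbf z_{ij})$, where $\mathbf z_{ij}=\mathbf p_j-\mathbf p_i$. Leaders have no outgoing edges.

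Let $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. Let $\mathcal V_i$ consist of $i$ and all vertices reachable from $i$, and let $\mathcal E_i$ be the set of edges starting in $\mathcal V_i$. The graph is *rooted* if every $\mathcal V_i$ contains a leader. Sensing is *reciprocal* if every edge between two followers is present in both directions.

The target $\mathbf p^*$ has distinct positions and constant displacements $\mathbf z_{ij}^*$. Put $\boldsymbol\delta_i=\mathbf p_i-\mathbf p_i^*$, which is zero for leaders, so that $\mathbf z_{ij}=\mathbf z_{ij}^*+\boldsymbol\delta_j-\boldsymbol\delta_i$. For a follower $i$, let $\mathbf x$ stack the errors of the followers in $\mathcal V_i$. Let $\mathbf R_i(\mathbf x)$ be the Jacobian of the bearings of $\mathcal E_i$ with respect to $\mathbf x$.

**Definition 1.** The target is *hereditarily localizable* if every $\mathbf R_i(\mathbf 0)$ has full column rank. It is *flexible* if, for some follower $i$, there is a smooth vector field $\mathbf f$ near $\mathbf 0$ with $\mathbf f(\mathbf 0)\ne\mathbf 0$ and $\mathbf R_i(\mathbf x)\mathbf f(\mathbf x)=\mathbf 0$. It is *regular* if every $\mathbf R_i$ has constant rank near $\mathbf 0$.

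For any leader positions, almost every target is regular, since each rank is maximal outside a proper algebraic set. A regular target is either hereditarily localizable or flexible, because a kernel of constant positive dimension has a smooth nonzero local section. With one leader, every target is flexible, by scaling about the leader. Under reciprocal sensing, hereditary localizability is the localizability of [3], which follows from the assumptions of [1].

**Lemma 1.** *For a flexible target, $\mathbf f$ can be chosen smooth and compactly supported, with $\|\mathbf f(\mathbf 0)\|_\infty=1$, such that for some $\sigma_0>0$ the maps*
$$F_\sigma(\mathbf x)=\mathbf x+\sigma\mathbf f(\mathbf x),\qquad 0\le\sigma\le\sigma_0,$$
*are diffeomorphisms that preserve all bearings of $\mathcal E_i$ at every $\mathbf x$.*

*Proof.* Normalize $\mathbf f$ and multiply it by a cutoff function supported near $\mathbf 0$. Set $\mathbf f_j=\mathbf 0$ for leaders. The equation $\mathbf R_i\mathbf f=\mathbf 0$ says that $\mathbf f_k-\mathbf f_j=\lambda_{jk}(\mathbf x)\mathbf z_{jk}$ on every edge of $\mathcal E_i$, and the functions $\lambda_{jk}$ are bounded. Thus $F_\sigma$ multiplies $\mathbf z_{jk}$ by $1+\sigma\lambda_{jk}$, which is positive for small $\sigma$. It is a diffeomorphism when $\sigma\sup\|D\mathbf f\|<1$. ∎

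### B. Problem formulation

The leaders and the target translate with an unknown velocity $\mathbf v^*(t)$. The followers obey $\dot{\mathbf p}_i=\mathbf u_i+\mathbf d_i(t)$. With $\mathbf w_i=\mathbf d_i-\mathbf v^*$,
$$\dot{\boldsymbol\delta}_i=\mathbf u_i+\mathbf w_i(t),\qquad i=l+1,\dots,n.\tag{1}$$
The vectors $\boldsymbol\delta,\mathbf u,\mathbf w$ are stacked over the followers.

Bearings are sampled at prescribed instants without a finite accumulation point. The interval between two consecutive instants is a *frame*. A law is *admissible* if, on each frame, $\mathbf u_i$ is a bounded measurable function of time, of the bearings already sampled by $i$, and of a private random seed. It is *deterministic* if it uses no seed.

**Assumption 1.**

1. The followers have aligned axes and a common clock.
2. Follower $i$ knows $\mathbf z_{ij}^*$ for $j\in\mathcal N_i$.
3. The disturbance $\mathbf w$ is a measurable function of time that does not depend on the seeds, and $\|\mathbf w(t)\|_\infty\le\beta<\infty$.

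**Problem 1.** Without knowing $\beta$, design an admissible law such that, for all distinct initial positions and every $\mathbf w$, almost surely the inputs are bounded, no collision occurs, and $\boldsymbol\delta(t)\to\mathbf 0$.

**Problem 2.** Let all frames have length $h$, and require $\|\mathbf u\|_\infty\le U$, where $U>\beta>0$ are given. For $\boldsymbol\delta(0)=\mathbf 0$, find the order as $h\to0$ of
$$A(h)=\inf_{\text{admissible laws}}\ \sup_{\mathbf w}\ \limsup_{t\to\infty}\mathbb E\|\boldsymbol\delta(t)\|_\infty .$$
The laws in the infimum may be designed for the given graph and target.

## III. Exact Formation Control on Rooted Graphs

### A. Proposed control law

Time is divided into *windows* $[t_k,t_{k+1})$, $k\ge0$. A window has length $T=Nh$ and consists of $N$ frames. Its other parameters are a saturation level $\gamma$, a probing amplitude $a\in(0,\gamma]$, and a gain $K\in(0,1/T]$. During frame $m$ of the window, follower $i$ applies
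$$\mathbf u_i=\mathrm{sat}_\gamma(K\hat{\mathbf e}_i)+a\,\mathbf s_{i,m},\qquad 
\hat{\mathbf e}_i=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}(\hat{\mathbf z}_{ij}-\mathbf z_{ij}^*).\tag{2}$$
The probes $\mathbf s_{i,m}$ are uniform on the unit ball, and independent across agents, frames and windows. The estimates $\hat{\mathbf z}_{ij}$ come from the preceding window. In the first window, $\hat{\mathbf e}_i=\mathbf 0$.

To define the estimates, fix an edge and drop the agent indices. Let $\mathbf g_0,\dots,\mathbf g_N$ be its bearing samples in a window, and put
$$\kappa=\frac{d-1}{d+2},\qquad V=8\sqrt d\,\gamma,\qquad \theta=\frac{a}{12dVN},\qquad S=\sum_{m=1}^N\mathbf s_m^\top(\mathbf g_{m-1}-\mathbf g_m).$$
At the end of the window, set
$$\hat{\mathbf z}=\begin{cases}\dfrac{\kappa aT}{S}\,\mathbf g_N,& S>0\text{ and }\max_m\|\mathbf g_m-\mathbf g_{m-1}\|\le\theta,\\[2mm] \mathbf 0,&\text{otherwise.}\end{cases}\tag{3}$$
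The correlation $S$ measures the parallax caused by the agent's own probes. The threshold $\theta$ detects a neighbor that is very close.

### B. Range estimation

For $\mathbf s$ uniform on the unit ball, $\mathbb E[\mathbf s^\top\mathbf g(\mathbf y+\mathbf s)]$ depends only on $\|\mathbf y\|$. Denote it by $\psi(\|\mathbf y\|)$.

**Lemma 2.** *The function $\psi$ is positive, and $|\kappa/\psi(r)-r|\le C_0$ for all $r\ge0$, where $C_0$ depends only on $d$.*

*Proof.* By dominated convergence, $\psi$ is continuous. By symmetry,
$$2\psi(\|\mathbf y\|)=\mathbb E\big[\mathbf s^\top(\mathbf g(\mathbf y+\mathbf s)-\mathbf g(\mathbf y-\mathbf s))\big].$$
For nonzero $\mathbf x,\mathbf x'$,
$$(\mathbf x-\mathbf x')^\top(\mathbf g(\mathbf x)-\mathbf g(\mathbf x'))=(\|\mathbf x\|+\|\mathbf x'\|)\big(1-\mathbf g(\mathbf x)^\top\mathbf g(\mathbf x')\big).$$
Since $d\ge2$, the integrand is positive for almost every $\mathbf s$, so $\psi>0$.

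For $r=\|\mathbf y\|\ge2$, we have $\mathbf g(\mathbf y+\mathbf s)=\mathbf g(\mathbf y)+\mathbf P_{\mathbf g(\mathbf y)}\mathbf s/r+O(r^{-2})$. As $\mathbb E\mathbf s=\mathbf 0$ and $\mathbb E[\mathbf s\mathbf s^\top]=\mathbf I_d/(d+2)$, it follows that $\psi(r)=\kappa/r+O(r^{-2})$. Hence $\kappa/\psi(r)-r$ is bounded for large $r$. On compact intervals it is bounded by continuity. ∎

The next lemma holds at every distance, including a near collision.

**Lemma 3.** *Let $\mathbf z_0$ be fixed and*
$$\mathbf z_m=\mathbf z_{m-1}+\mathbf b_m-ah\,\mathbf s_m,\qquad \|\mathbf b_m\|\le(V-a)h.$$
*Suppose that $\mathbf s_m$ is independent of $\mathcal F_{m-1}=\sigma(\mathbf b_1,\dots,\mathbf b_m,\mathbf s_1,\dots,\mathbf s_{m-1})$, and let $\mathbf g_m=\mathbf g(\mathbf z_m)$. There are $c_1,C_1>0$, depending only on $d$, such that for $0<\varepsilon\le1$,*
$$\|\hat{\mathbf z}-\mathbf z_N\|\le\varepsilon\|\mathbf z_0\|+C_1V^2T/a\tag{4}$$
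*with probability at least $1-2\exp(-c_1N\varepsilon^2a^2/V^2)$.*

*Proof.* Put $\rho=\|\mathbf z_0\|$ and $\mathbf y_m=\mathbf z_{m-1}+\mathbf b_m$. All $\mathbf z_m$ and $\mathbf y_m$ lie within $VT$ of $\mathbf z_0$.

*Case 1: $\rho\le5VT$.* Given $\mathcal F_{m-1}$, choose a unit vector $\boldsymbol\nu\perp\mathbf g_{m-1}$. If $\|\mathbf g_m-\mathbf g_{m-1}\|\le\theta$, then $|\boldsymbol\nu^\top\mathbf z_m|\le6VT\theta$. This confines $\boldsymbol\nu^\top\mathbf s_m$ to an $\mathcal F_{m-1}$-measurable interval of length $12VT\theta/(ah)=1/d$.

The density of $\boldsymbol\nu^\top\mathbf s_m$ is at most $d/2$, because the ball contains the double cone over its equatorial disc. So the event has conditional probability at most $1/2$. With probability at least $1-2^{-N}$, some increment exceeds $\theta$. Then $\hat{\mathbf z}=\mathbf 0$, and the error is at most $6VT$.

*Case 2: $\rho>5VT$.* The inequality $\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|\le2\|\mathbf x-\mathbf x'\|/\|\mathbf x\|$ gives
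$$\|\mathbf g_m-\mathbf g_{m-1}\|\le3Vh/\rho.$$
If some increment exceeds $\theta$, then $\rho<36dV^2T/a$. In that event $\hat{\mathbf z}=\mathbf 0$, and the error is at most $37dV^2T/a$. It remains to control $S$.

Its summands $Y_m=\mathbf s_m^\top(\mathbf g_{m-1}-\mathbf g_m)$ satisfy
$$|Y_m|\le3Vh/\rho,\qquad \bar Y_m:=\mathbb E[Y_m\mid\mathcal F_{m-1}]=\psi\big(\|\mathbf y_m\|/(ah)\big).$$
By Lemma 2, each positive number $\kappa ah/\bar Y_m$ is within $(1+C_0)VT$ of $\rho$. The same holds for their harmonic mean $\bar\rho=\kappa aT/\bar S$, where $\bar S=\sum_m\bar Y_m$. With $C_2=2+C_0$, it follows that $\bar\rho\le C_2\rho$ and $\bar S\ge\kappa aT/(C_2\rho)$.

For adapted variables with $|Y_m|\le b$, the Azuma–Hoeffding inequality [17] gives $\mathbb P(|S-\bar S|\ge\lambda)\le2\exp(-\lambda^2/(2Nb^2))$. Take $\lambda=\varepsilon\kappa aT/(2C_2^2\rho)$. Outside an event of probability at most $2\exp(-\kappa^2N\varepsilon^2a^2/(72C_2^4V^2))$,
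$$|S-\bar S|\le\frac{\varepsilon}{2C_2}\bar S.$$
Then $S>0$ and $|\kappa aT/S-\bar\rho|\le\varepsilon\bar\rho/C_2\le\varepsilon\rho$. If no increment exceeds $\theta$, the error is therefore at most $\varepsilon\rho+C_2VT$.

Since $a\le V$, both cases give (4). ∎

### C. Stability analysis

Let $\mathcal G$ be rooted. Define a matrix on the followers by $Q_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and $Q_{ij}=0$ otherwise. It is the transition matrix of a random walk absorbed at the leaders, so its spectral radius is less than one. Put
$$\mathbf L=\mathbf I-\mathbf Q,\qquad \boldsymbol\phi=\mathbf L^{-1}\mathbf 1\ge\mathbf 1,\qquad \Phi=\max_i\phi_i,\qquad W=\max_i\frac{\|\boldsymbol\delta_i\|_\infty}{\phi_i}.$$
Then $\mathbf Q\boldsymbol\phi=\boldsymbol\phi-\mathbf 1$ and $W\le\|\boldsymbol\delta\|_\infty\le\Phi W$. These matrices act on each spatial coordinate separately. The vector $\hat{\mathbf e}$ in (2) estimates $\mathbf e=-\mathbf L\boldsymbol\delta$.

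Suppose $\beta\le\gamma$, and condition on the past at the start of a window. Lemma 3 applies to every edge $(i,j)$, where $\mathbf b_m$ collects all relative motion except that caused by the current probe of $i$. Indeed,
$$\|\mathbf b_m\|+ah\le(2\sqrt d\,\gamma+2a+2\sqrt d\,\beta)h\le6\sqrt d\,\gamma h.$$
Moreover, $\|\mathbf z_0\|\le\|\mathbf z_{ij}^*\|+2\sqrt d\,\Phi W+VT$, where $W$ is evaluated at the end of the window. Thus there is $C_3$, depending only on the graph and the target, such that at the end of the window
$$\|\hat{\mathbf e}-\mathbf e\|_\infty\le C_3\big[\varepsilon(1+W)+\gamma^2T/a\big],\tag{5}$$
except with conditional probability at most
$$2|\mathcal E|\exp(-c_2N\varepsilon^2a^2/\gamma^2),\qquad c_2=c_1/(64d).\tag{6}$$
Call a window *accurate* if (5) holds at its end.

**Lemma 4.** *Suppose that $R\ge W(t_k)$, $\|\hat{\mathbf e}-\mathbf e(t_k)\|_\infty\le R/2$, and*
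$$\mu:=\min\{\gamma,KR/2\}-\beta-a\ge0.$$
*Then $W(t_{k+1})\le R-\mu T/\Phi$.*

*Proof.* Since $KT\le1$, the function $H(x,y)=x+T\,\mathrm{sat}_\gamma(K(y-x))$ is nondecreasing in both arguments. Fix a follower $i$ and a spatial coordinate. Let $x$ and $y$ be that coordinate of $\boldsymbol\delta_i(t_k)$ and of $\boldsymbol\delta_i(t_k)+\hat{\mathbf e}_i$, respectively. Then
$$x\le R\phi_i,\qquad y\le R(\mathbf Q\boldsymbol\phi)_i+R/2=R\phi_i-R/2.$$
At $t_{k+1}$, the coordinate is at most
$$H(R\phi_i,R\phi_i-R/2)+(\beta+a)T=R\phi_i-\mu T\le\phi_i(R-\mu T/\Phi).$$
The same argument applies to $-\boldsymbol\delta$. ∎

For exact convergence, use the following parameters on the time interval $[q-1,q)$, $q=1,2,\dots$:
$$\gamma=K=q,\qquad a=q^{-1},\qquad T=q^{-5},\qquad N=q^9.\tag{7}$$
The exponents have not been optimized. The schedule does not depend on $\beta$, $n$, or the graph.

**Theorem 1.** *Under Assumption 1, Problem 1 is solvable if and only if $\mathcal G$ is rooted. If it is rooted, then under (2), (3) and (7), for all distinct initial positions and every bounded measurable $\mathbf w$, the following statements hold almost surely:*

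1. *$\|\boldsymbol\delta(t)\|=O(1/t)$ as $t\to\infty$;*
2. *$\sup_{t\ge0}\|\mathbf u(t)\|<\infty$;*
3. *$\inf_{t\ge0}\|\mathbf p_i(t)-\mathbf p_j(t)\|>0$ for all $i\ne j$;*
4. *if $\mathbf w$ is uniformly continuous, then $\mathbf u(t)+\mathbf w(t)\to\mathbf 0$.*

*Proof.* *Necessity.* Suppose that $\mathcal V_i$ contains no leader. Compare $\mathbf w=\mathbf 0$ with a small common constant disturbance $\mathbf w_0\ne\mathbf 0$ acting on $\mathcal V_i$. For the same seeds, the agents in $\mathcal V_i$ see the same bearings and apply the same inputs. The two values of $\boldsymbol\delta_i(t)$ differ by $t\mathbf w_0$, so they cannot both converge.

*Statement 1.* Take $\varepsilon=q^{-2}$. Then $N\varepsilon^2a^2/\gamma^2=q$ and $\gamma^2T/a=q^{-2}$. The interval $[q-1,q)$ contains $q^5$ windows, and $\sum_q q^5e^{-c_2q}<\infty$. By (6) and the Borel–Cantelli lemma, almost surely all but finitely many windows are accurate. For large $q$, every window in $[q-1,q)$ therefore starts with
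$$\|\hat{\mathbf e}-\mathbf e\|_\infty\le8C_3q^{-2}(1+W).\tag{8}$$

Put $R_q=2(\beta+2)/q$ and $R=\max\{W(t_k),R_q\}$. For large $q$, the right side of (8) is at most $R/2$, and $\mu\ge1$. Lemma 4 gives
$$W(t_{k+1})\le\max\{W(t_k)-T/\Phi,\ R_q\}.\tag{9}$$
Iterating over the unit interval yields $W(q)\le\max\{W(q-1)-1/\Phi,R_q\}$. Since $W\ge0$ and $R_q\to0$, we obtain $W(q)\le R_q$ for all large $q$.

By (9), $W\le R_{q-1}$ at all window endpoints in $[q-1,q]$ for large $q$. Within a window, $\boldsymbol\delta$ changes by $O(q^{-4})$. This proves statement 1.

*Statement 2.* By (8) and statement 1, $K\hat{\mathbf e}=-q\mathbf L\boldsymbol\delta(t_k)+O(1/q)$ is bounded. The saturation is thus eventually inactive. Since $|q-t|\le1$ and $a=1/q$,
$$\mathbf u(t)=-t\mathbf L\boldsymbol\delta(t)+O(1/t).\tag{10}$$
The right side is bounded. On bounded time intervals, $\mathbf u$ is bounded by construction.

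*Statement 3.* Fix a follower $i$, an agent $j\ne i$, and a frame starting at $\tau$. Condition on the past and on the other agents' probes for this frame. During the frame,
$$\mathbf z_{ij}(t)=\mathbf y(t)-a(t-\tau)\mathbf s_i,$$
where $\mathbf y$ is a fixed Lipschitz function. A collision at some $t>\tau$ requires $\mathbf s_i$ to lie on the curve $t\mapsto\mathbf y(t)/(a(t-\tau))$. This curve is locally Lipschitz, so it has Lebesgue measure zero in $\mathbb R^d$.

There are countably many frames, and the leaders keep their mutual distances. Hence almost surely no collision occurs. Each distance is continuous, positive, and tends to a positive limit, which proves statement 3.

*Statement 4.* By (10) and statement 1, $\dot{\boldsymbol\delta}(\tau)=-t\mathbf L\boldsymbol\delta(\tau)+\mathbf w(\tau)+O(1/t)$ for $\tau\in[t-1,t]$. Variation of constants gives
$$t\mathbf L\boldsymbol\delta(t)=t\mathbf Le^{-t\mathbf L}\boldsymbol\delta(t-1)+\int_0^t\mathbf Le^{-r\mathbf L}\big[\mathbf w(t-r/t)+O(1/t)\big]\,dr.$$
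The matrix $-\mathbf L$ is Hurwitz, and $\int_0^\infty\mathbf Le^{-r\mathbf L}dr=\mathbf I$. Uniform continuity and dominated convergence imply $t\mathbf L\boldsymbol\delta(t)-\mathbf w(t)\to\mathbf 0$. Combining this with (10) completes the proof. ∎

A short indistinguishability argument shows that the randomization cannot be removed.

**Proposition 1.** *Let the target be flexible and let $U,\beta>0$. There is $c>0$ with the following property. For any sampling instants, any initial configuration, and any deterministic admissible law whose response to $\mathbf w=\mathbf 0$ satisfies $\|\mathbf u\|_\infty\le U$, some measurable disturbance bounded by $\beta$ gives $\limsup_{t\to\infty}\|\boldsymbol\delta(t)\|_\infty\ge c$. In particular, no deterministic law solves Problem 1 for this target.*

*Proof.* Restrict attention to the set $\mathcal V_i$ of Lemma 1, whose motion does not depend on the other agents. Let $\mathbf x,\mathbf u$ be its response to $\mathbf w=\mathbf 0$. Let $\sigma(t)$ increase smoothly from $0$ to a constant $\sigma_1\in(0,\sigma_0]$. The trajectory $\mathbf y=F_{\sigma(t)}(\mathbf x)$ has the same bearings as $\mathbf x$. It is therefore the response to
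$$\mathbf w=\dot\sigma\,\mathbf f(\mathbf x)+\sigma D\mathbf f(\mathbf x)\mathbf u.$$
This disturbance is bounded by $\beta$ if $\sigma_1$ and $\dot\sigma$ are small enough, depending only on $\mathbf f,U,\beta$.

Choose $c\le\sigma_1/4$ such that $\|\mathbf f(\mathbf x)\|_\infty\ge1/2$ whenever $\|\mathbf x\|_\infty\le c$. Then $\max\{\|\mathbf x(t)\|_\infty,\|\mathbf y(t)\|_\infty\}\ge c$ for all large $t$. ∎

**Remark 1.** Statements 1–3 of Theorem 1 remain true, with the same proof, if the disturbance on each frame is chosen with knowledge of everything before that frame. Some independence is necessary, since a disturbance that reacts instantly to the input can carry out the construction of Proposition 1 for each seed. Statement 3 concerns point agents and gives no prescribed safety distance.

## IV. Formation Control at a Fixed Frame Rate

This section solves Problem 2, with the restriction stated in Theorem 4 for localizable targets. Constants may depend on the graph, the target, $U$ and $\beta$.

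### A. Accuracy of the proposed control law

Use (2) and (3) with the constant parameters
$$a=\frac{U-\beta}{3},\qquad\gamma=\beta+2a,\qquad N=\lceil h^{-2/3}\rceil,\qquad T=Nh,\qquad K=1/T.\tag{11}$$
Then $\|\mathbf u\|_\infty\le\gamma+a=U$. The window length balances the drift during a window, of order $T$, against the estimation error, of order $N^{-1/2}$.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal G$ be rooted, and let $U>\beta$. There are $h_0,C>0$ such that, for $h\le h_0$, the law (2), (3), (11) satisfies*
$$\limsup_{t\to\infty}\mathbb E\|\boldsymbol\delta(t)\|_\infty\le Ch^{1/3}$$
*for every initial configuration and every disturbance bounded by $\beta$.*

*Proof.* For $h\le1$, we have $h^{1/3}\le T\le2h^{1/3}$ and $NT^2\ge1$. Take $\varepsilon=\Lambda T$. By (6), a window is inaccurate with conditional probability at most $\pi_0=2|\mathcal E|\exp(-c_2\Lambda^2a^2/\gamma^2)$. Fix $\Lambda$ so large that
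$$r:=e^{-a/\Phi}+\pi_0e^{2U}<1.$$
Then choose $h_0\le1$ so that $\varepsilon\le1$ and $C_3\varepsilon\le1/4$. Define
$$R_0=T\max\{2\gamma,\ 4C_3(\Lambda+\gamma^2/a)\},\qquad X_k=\max\{W(t_k)-R_0,0\}/T.$$

If window $k-1$ is accurate, Lemma 4 applies with $R=\max\{W(t_k),R_0\}$ and $\mu=a$. In any case, $W$ increases by at most $2UT$ in a window. Hence
$$X_{k+1}\le\max\{X_k+\Delta_k,0\},\qquad k\ge1,$$
where $\Delta_k=-a/\Phi$ if window $k-1$ is accurate, and $\Delta_k=2U$ otherwise. Iterating $e^{X_{k+1}}\le1+e^{\Delta_k}e^{X_k}$ gives
$$e^{X_{k+1}}\le1+\sum_{j=2}^ke^{\Delta_j+\dots+\Delta_k}+e^{X_1+\Delta_1+\dots+\Delta_k}.$$

The variable $\Delta_k$ is determined at time $t_k$. Given the past at $t_{k-1}$, the mean of $e^{\Delta_k}$ is at most $r$. Also, $X_1\le W(0)/T+2U$. Successive conditioning gives $\limsup_k\mathbb Ee^{X_k}\le1/(1-r)$. By Jensen's inequality,
$$\limsup_{t\to\infty}\mathbb E\|\boldsymbol\delta(t)\|_\infty\le\Phi\Big(R_0+T\ln\frac1{1-r}\Big)+2UT\le Ch^{1/3}.\qquad∎$$

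**Remark 2.** Theorem 2 does not need exact bearings. Suppose the camera reports $\mathbf g(\mathbf z_{ij}+\mathbf n_{ij})$, where $\|\mathbf n_{ij}\|\le\eta$ and the errors are independent of the probes. If $\eta\le\gamma h$, Lemma 3 applies to $\mathbf z_{ij}+\mathbf n_{ij}$ with the same $V$, and only $C_3$ changes. If $\eta>\gamma h$, use frames that are a multiple of $h$. The mean error is thus $O((h+\eta)^{1/3})$ for small $h$ and $\eta$.

### B. A matching lower bound

The lower bound hides a slow drift along a flex inside a random disturbance. A drift lasting for time $T$ changes the law of each frame by a squared Hellinger distance of order $T^2$. It cannot be detected reliably from $T/h$ frames when $T^3/h$ is small.

**Theorem 3.** *Let the target be flexible and let $U>\beta>0$. There are $h_0,c>0$ such that, for $h\le h_0$ and every admissible law with $\|\mathbf u\|_\infty\le U$, some disturbance bounded by $\beta$ gives*
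$$\limsup_{t\to\infty}\mathbb E\|\boldsymbol\delta(t)\|_\infty\ge ch^{1/3}.$$
*This remains true if the followers in the set $\mathcal V_i$ of Lemma 1 share their measurements and seeds.*

*Proof.* Consider only the errors $\mathbf x\in\mathbb R^D$ of the followers in $\mathcal V_i$. Divide time into blocks of $N=\lfloor c_0h^{-2/3}\rfloor$ frames, where $c_0>0$ is chosen below. Put $T=Nh$. For small $h$, we have $c_0h^{1/3}/2\le T\le c_0h^{1/3}$.

*Step 1: A random disturbance.* Fix a smooth function $\varphi\ge0$ supported in $[-\beta/2,\beta/2]^D$, with $\int\varphi^2=1$. For each block, draw a fair bit $\vartheta\in\{0,1\}$. On frame $m$ of the block, apply the constant disturbance
$$\boldsymbol\xi_m+\vartheta\,\tfrac\beta2\mathbf f(\mathbf 0),$$
where $\boldsymbol\xi_m$ has density $\varphi^2$. All draws are independent of each other and of the seeds. This disturbance is bounded by $\beta$.

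Condition on the seeds and on the past before one block. Let $\mathbf x_0,\dots,\mathbf x_N$ be the sampled states in the block, and suppose for now that $\|\mathbf x_0\|_\infty\le T$. The speed bound gives $\|\mathbf x_m\|\le CT$. Let $\mathbb P_\vartheta$ be the law of $(\mathbf x_1,\dots,\mathbf x_N)$ given the bit. We have
$$\mathbf x_m=\mathbf x_{m-1}+h\big(\bar{\mathbf u}_m+\vartheta\tfrac\beta2\mathbf f(\mathbf 0)+\boldsymbol\xi_m\big),\tag{12}$$
where the mean input $\bar{\mathbf u}_m$ is a function of the bearings of $\mathbf x_0,\dots,\mathbf x_{m-1}$.

*Step 2: A trajectory with the same bearings.* Under $\mathbb P_0$, put $\sigma_m=\beta mh/2$ and $\mathbf y_m=F_{\sigma_m}(\mathbf x_m)$. Let $\tilde{\mathbb P}$ be the law of $(\mathbf y_1,\dots,\mathbf y_N)$. Then $\mathbf y_0=\mathbf x_0$, and subtraction gives
$$\mathbf y_m=\mathbf y_{m-1}+h\big(\bar{\mathbf u}_m+\tfrac\beta2\mathbf f(\mathbf 0)+G_m(\boldsymbol\xi_m)\big),\tag{13}$$
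where
$$G_m(\boldsymbol\xi)=\boldsymbol\xi+\frac{\sigma_m}{h}\big[\mathbf f(\mathbf x_{m-1}+h\bar{\mathbf u}_m+h\boldsymbol\xi)-\mathbf f(\mathbf x_{m-1})\big]+\frac\beta2\big[\mathbf f(\mathbf x_{m-1})-\mathbf f(\mathbf 0)\big].$$
Since $D\mathbf f$ is bounded,
$$\|G_m(\boldsymbol\xi)-\boldsymbol\xi\|\le CT(1+\|\boldsymbol\xi\|),\qquad\|DG_m(\boldsymbol\xi)-\mathbf I\|\le CT.\tag{14}$$
In particular, $G_m$ is a diffeomorphism for small $h$.

By Lemma 1, the history $\mathbf y_0,\dots,\mathbf y_{m-1}$ determines the history of $\mathbf x$ and has the same bearings. It therefore produces the same input $\bar{\mathbf u}_m$. Comparing (12) and (13), the next-state laws under $\mathbb P_1$ and $\tilde{\mathbb P}$, given a common history, are the images of $\boldsymbol\xi_m$ and $G_m(\boldsymbol\xi_m)$ under one affine bijection.

*Step 3: The two laws are close.* The affinity of two densities $\pi,\pi'$ is $\int\sqrt{\pi\pi'}$. Let $\alpha_m$ be the affinity of the two next-state laws. A change of variables gives
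$$2(1-\alpha_m)=\int\Big(\varphi(\boldsymbol\xi)-\varphi(G_m(\boldsymbol\xi))\sqrt{\det DG_m(\boldsymbol\xi)}\Big)^2d\boldsymbol\xi.$$
By (14), the integrand is supported in a fixed ball and is at most $CT^2$. Thus $\alpha_m\ge1-CT^2$, uniformly over the common histories.

Integrating out the states from last to first shows that the affinity $\alpha$ of $\mathbb P_1$ and $\tilde{\mathbb P}$ satisfies
$$\alpha\ge(1-CT^2)^N\ge1-CT^3/h\ge1-Cc_0^3.$$
Here $C$ does not depend on $c_0$. Choose $c_0$ so that $\alpha\ge7/8$. The total variation distance is at most $\sqrt{1-\alpha^2}$ [15, Ch. 2], which is less than $1/2$.

*Step 4: The error is large in every block.* For small $h$, we have $\|\mathbf f(\mathbf x_N)\|_\infty\ge1/2$. Therefore $\|\mathbf y_N-\mathbf x_N\|_\infty\ge\beta T/4$. Let $B$ be the event that the last state has maximum norm at least $\beta T/8$. Then $\mathbb P_0(B)+\tilde{\mathbb P}(B)\ge1$, and Step 3 gives
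$$\tfrac12\big(\mathbb P_0(B)+\mathbb P_1(B)\big)\ge\tfrac14.$$

Put $\ell=\min\{1,\beta/8\}T$ and $Z_k=\min\{\|\mathbf x(kT)\|_\infty,\ell\}$. If a block starts with $\|\mathbf x(kT)\|_\infty>T$, then $Z_k=\ell$. Otherwise, the preceding bound applies. Hence $\mathbb E(Z_k+Z_{k+1})\ge\ell/4$ for all $k$, and $\limsup_k\mathbb EZ_k\ge\ell/8$.

As $Z_k$ is bounded, the reverse Fatou lemma yields
$$\mathbb E\Big[\limsup_{k}\mathbb E(Z_k\mid\mathbf w)\Big]\ge\ell/8.$$
Some fixed realization of $\mathbf w$ therefore has $\limsup_k\mathbb E(Z_k\mid\mathbf w)\ge\ell/8\ge ch^{1/3}$. ∎

### C. Localizable targets

**Theorem 4.** *Let the target be hereditarily localizable. There is $C_*$, depending only on the graph and the target, with the following property. If sensing is reciprocal and $U>\beta$, or if $U\ge C_*\beta$, then*
$$\beta h/2\le A(h)\le Ch$$
*for all small $h$. The upper bound is attained by a deterministic law.*

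*Proof.* *Lower bound.* On each frame, let one coordinate of $\mathbf w$ be $\pm\beta$ according to a fresh fair bit. The input on that frame is independent of the bit. The corresponding error at the end of the frame thus has magnitude at least $\beta h$ with probability at least $1/2$. Truncate the error at $\beta h$ and apply the reverse Fatou lemma as in Theorem 3.

*Reciprocal sensing.* We sample the signum law of [1] with a constant gain. Following [1], [4], let
$$J(\boldsymbol\delta)=\sum\big(\|\mathbf z_{ij}\|-\mathbf g_{ij}^{*\top}\mathbf z_{ij}\big),\qquad \mathbf g_{ij}^*=\mathbf g(\mathbf z_{ij}^*),$$
where each sensed pair is counted once. Its partial gradient $\nabla_iJ=-\sum_{j\in\mathcal N_i}(\mathbf g_{ij}-\mathbf g_{ij}^*)$ is measured by follower $i$. Both $J$ and $\nabla J$ vanish at $\mathbf 0$. The Hessian there is the quadratic form
$$\sum\|\mathbf P_{\mathbf g_{ij}^*}(\boldsymbol\delta_j-\boldsymbol\delta_i)\|^2/\|\mathbf z_{ij}^*\|,$$
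which is positive definite by localizability. On a small ball, therefore, $c\|\boldsymbol\delta\|^2\le J\le C\|\boldsymbol\delta\|^2$ and $\|\nabla J\|\ge c\|\boldsymbol\delta\|$.

Hold $\mathbf u_i=-U\,\mathrm{sgn}(\nabla_iJ)$ over each frame. By Taylor's formula, the change of $J$ over a frame is at most
$$-(U-\beta)h\|\nabla J\|+Ch^2.$$
So $J$ decreases whenever $\|\boldsymbol\delta\|$ exceeds a fixed multiple of $h$. Otherwise, $J$ is $O(h^2)$ at the end of the frame. Starting from $\mathbf 0$, induction keeps the state in the ball with $J=O(h^2)$.

*Directed sensing.* Choose $\boldsymbol\omega$ with $\|\boldsymbol\omega\|_\infty=1$ that is parallel to no $\mathbf g_{ij}^*$. Near the target, $\boldsymbol\omega^\top\mathbf P_{\mathbf g_{ij}}\boldsymbol\omega\ge c_3>0$ on all edges. Set $C_*=\max\{6,3d/c_3\}$.

A follower $j$ signals one bit in two frames by applying $\pm U\boldsymbol\omega$ and then its negative, while all other inputs are zero. During the first frame, each follower $i$ that sees $j$ has
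$$\frac{d}{dt}\boldsymbol\omega^\top\mathbf g_{ij}=\frac{\boldsymbol\omega^\top\mathbf P_{\mathbf g_{ij}}(\pm U\boldsymbol\omega+\mathbf w_j-\mathbf w_i)}{\|\mathbf z_{ij}\|}.$$
Since $c_3U>2d\beta$, the sign of the bearing increment reveals the bit. The net displacement caused by the signal is zero.

The followers work in rounds. Suppose that a round starts with $\|\boldsymbol\delta\|_\infty\le\varrho$, where $\varrho$ is small. Each entry of $\mathbf g_{jk}-\mathbf g_{jk}^*$ is then $O(\varrho)$. Since $\mathbf R_i(\mathbf 0)$ has a left inverse, $\boldsymbol\delta_i$ is a fixed linear function of these entries on $\mathcal E_i$, up to $O(\varrho^2)$. Rounding the entries to a fixed number of bits, independent of $\varrho$, thus determines an estimate with $\|\hat{\boldsymbol\delta}_i-\boldsymbol\delta_i\|_\infty\le\varrho/2$.

Each follower records its rounded entries at the start of the round. In each of $n$ sweeps, the followers take turns signaling a fixed-size table of all entries they know. This takes $M$ frames, where $M$ is independent of $h$ and $\varrho$. Afterwards, follower $i$ knows all entries on $\mathcal E_i$. It applies $\mathbf u_i=-\hat{\boldsymbol\delta}_i/(Mh)$ for $M$ further frames.

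Set $\varrho=4M\beta h$. The correcting input is at most $6\beta\le U$. At the end of the round,
$$\|\boldsymbol\delta\|_\infty\le\varrho/2+2M\beta h=\varrho.$$
During the round the error is $O(h)$, so the signaling remains valid for small $h$. Induction over the rounds completes the proof. ∎

**Corollary 1.** *Under Assumption 1, let the target be regular and let $U>\beta>0$. As $h\to0$:*

1. *if $\mathcal G$ is not rooted, then $A(h)=\infty$;*
2. *if $\mathcal G$ is rooted and the target is not hereditarily localizable, then $A(h)=\Theta(h^{1/3})$, while the worst-case error of deterministic laws is bounded below independently of $h$;*
3. *if the target is hereditarily localizable, and sensing is reciprocal or $U\ge C_*\beta$, then $A(h)=\Theta(h)$.*

*Proof.* Statement 1 follows from the necessity argument in Theorem 1. Statement 2 combines Theorems 2 and 3 with Proposition 1. Statement 3 is Theorem 4. ∎

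## V. Application in Formation Tracking

The leaders' velocity enters (1) as part of $\mathbf w$, so the preceding results also cover tracking of a translating target. If $\mathbf d$ and $\mathbf v^*$ are bounded and uniformly continuous, Theorem 1 gives $\dot{\mathbf p}_i-\mathbf v^*\to\mathbf 0$ almost surely, in addition to $\mathbf p_i-\mathbf p_i^*\to\mathbf 0$. Two examples show the scope of the results.

*A platoon.* Let each follower see only its predecessor, with one leader at the front and a straight-line target. The bearings at the target say nothing about the spacings. The graph is rooted, so Theorem 1 gives exact tracking of the prescribed spacings. At a fixed frame rate, the optimal error is $\Theta(h^{1/3})$.

*The dodecahedron of [1].* This target has 20 agents, 39 undirected edges and three leaders, and is infinitesimally bearing rigid. Theorem 4 gives the optimal error $\Theta(h)$ for every $U>\beta$. Now turn two leaders into followers. The target becomes flexible, and the optimal error becomes $\Theta(h^{1/3})$. This order is unchanged if the graph is further reduced to 19 one-way edges forming a tree directed toward the remaining leader. Exact tracking by Theorem 1 is possible in all three cases.

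## VI. Conclusions

Bearing-only formation control of single integrators has been studied under bounded disturbances that are independent of the followers' random choices. With aligned axes, a common clock, known desired displacements and a growing sampling rate, a directed path from each follower to a leader is necessary and sufficient for exact convergence. At a fixed sampling period $h$, the optimal error for flexible targets on rooted graphs is of order $h^{1/3}$, and randomization is necessary for the error to vanish with $h$.

One case of Problem 2 remains open. For hereditarily localizable targets with nonreciprocal sensing and $\beta<U<C_*\beta$, the results place $A(h)$ between the orders $h$ and $h^{1/3}$. Unsynchronized clocks, agents of finite size and higher-order dynamics have not been treated.
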